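# The best convex penalty for support union recovery in multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regressing $K$ responses on $p$ standard Gaussian covariates, with a coefficient matrix $B^*$ that has $s$ nonzero rows. Obozinski, Wainwright and Jordan showed that the sample complexity of the multivariate group Lasso is set by a sparsity-overlap function $\psi(B^*)$. This function changes under linear transformations of the responses, although the row support does not. We ask how far it can be reduced, and whether some other convex penalty does better still. The answer to both questions is the *row density* $\rho(B^*)$, the largest number of nonzero rows per dimension in a subspace of $\mathbb R^K$. For fixed $K$ and $s=o(p)$, we prove that $n=2\rho(B^*)\log(p/s)$ is the sharp threshold for noiseless recovery by convex penalties that are invariant under permutations of the covariates. Below it, every such penalty fails, even one chosen with knowledge of $B^*$ and the design. Above it, the group Lasso succeeds if it is repeatedly refitted after whitening the responses by the residual covariance. In the noisy model, this procedure satisfies an oracle inequality over linear transformations of the responses, which yields support union recovery.

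## 1. Introduction

Block-structured penalties are the standard convex tool for selecting variables that are relevant to several regressions at once. The basic model is
$$
Y=XB^*+W, \tag{1}
$$
where $Y\in\mathbb R^{n\times K}$ holds the responses, $X\in\mathbb R^{n\times p}$ is the design and $W$ is noise. The matrix $B^*$ has rows $\beta_i^*\in\mathbb R^K$. The target is its row support, or support union, $S=\{i:\beta^*_i\neq0\}$, of size $s\ge1$.

Obozinski, Wainwright and Jordan (2011), henceforth OWJ, analyzed least squares with the $\ell_1/\ell_2$ penalty. For a standard Gaussian design, they located the threshold for support union recovery at $n=2\psi(B^*)\log(p-s)$, where
$$
\psi(B):=\Big\|\sum_{i:\beta_i\ne0}\frac{\beta_i\beta_i^T}{\|\beta_i\|_2^2}\Big\|_2 .
$$
The function $\psi$ ranges from $s/K$, when the directions of the rows are evenly spread, to $s$, when they are parallel.

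Replacing $Y$ by $YA$, for an invertible matrix $A$, loses no information and leaves $S$ unchanged. However, it replaces $\psi(B^*)$ by $\psi(B^*A)$, which can be smaller by a factor close to $K$. The OWJ threshold therefore reflects a choice of coordinates as well as the signal. This raises three questions. Which coordinates are best? Can a different convex penalty beat the group Lasso in those coordinates? Can they be found from the data, at sample sizes where the ordinary group Lasso fails?

### 1.1. Choosing the block penalty

Sharp thresholds are known for some other specific penalties, including the $\ell_1/\ell_\infty$ norm [Negahban and Wainwright (2011)] and the dirty model [Jalali et al. (2010)]. A matrix version of the convex Gaussian min-max theorem has also been applied to the multivariate group Lasso [arXiv:2612.44434]. Optimization over the penalty itself is studied by Traonmilin, Gribonval and Vaiter (2021). The closest precedent for our converse is due to Celentano and Montanari (2022), who bound the risk of all permutation-invariant convex penalties for one response and $n$ proportional to $p$.

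In signal processing, Davies and Eldar (2012) showed that mixed norms gain nothing, in the worst case, from the rank of $B^*$. Greedy subspace methods do gain. For generic signals and vanishing noise, Kim, Lee and Ye (2012) obtain the sufficient sample size $(2+o(1))(s/K)\log(p-s)$; see also Blanchard and Davies (2012). Petrosyan, Pieper and Tran (2023) exploit the rank through a nonconvex penalty, which whitens $B$ by its own Gram matrix.

Our estimator is a multivariate form of the scaled Lasso iteration of Sun and Zhang (2012). Other multivariate methods use an estimated noise covariance in the loss [Rothman, Levina and Zhu (2010); Molstad (2022)]. For our purposes, it is essential to use it in the penalty as well.

### 1.2. Our results

Define the *row density*
$$
\rho(B):=\max_{V}\frac{|\{i:\ 0\ne\beta_i\in V\}|}{\dim V}, \tag{2}
$$
where $V$ ranges over the nonzero subspaces of $\mathbb R^K$. It depends only on the linear dependencies among the rows, and not on their lengths or angles. It satisfies $s/K\le\rho(B^*)\le\psi(B^*)$, and it equals $s/K$ when $s\ge K$ and the rows are in general position.

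We show that convex recovery has a sharp threshold at the value one of the parameter
$$
\theta^*(n,p;B^*):=\frac{n}{2\rho(B^*)\log(p/s)} .
$$
Theorem 1 shows that a sequence of group Lasso fits, tuned using only $n$ and $p$, competes with every linear transformation of the responses simultaneously and succeeds above this threshold. Theorem 2 shows that below it, no permutation-invariant convex penalty succeeds. Neither theorem requires general position. To our knowledge, neither the optimal convex threshold nor the oracle inequality was previously known.

Section 2 states the results and gives examples. Sections 3 and 4 prove the two theorems, and Section 5 discusses their scope. Auxiliary proofs are in the appendices.

### 1.3. Notation

We write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms. The sum and the maximum of the Euclidean norms of the rows are $\|M\|_{1,2}$ and $\|M\|_{\infty,2}$. The $j$th column of $X$ is $X_j$, and $S^c=\{1,\dots,p\}\setminus S$. A symmetric matrix has positive and negative parts $M_\pm\succeq0$, with $M=M_+-M_-$. "With high probability" (w.h.p.) means with probability tending to one.

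## 2. Main results and some consequences

Given $\lambda=\lambda_n>0$, the *whitened group Lasso* starts from $\Gamma_0=Y^TY/n$ and computes, for $t=0,1,\dots$,
$$
\widehat B_t\in\arg\min_B\Big\{\frac1{2n}\|(Y-XB)\Gamma_t^{-1/2}\|_F^2+\lambda\|B\Gamma_t^{-1/2}\|_{1,2}\Big\}, \tag{3}
$$
$$
\Gamma_{t+1}=\frac12\Gamma_t+\frac1{2n}(Y-X\widehat B_t)^T(Y-X\widehat B_t). \tag{4}
$$
Step (3) is an ordinary multivariate group Lasso for the responses $Y\Gamma_t^{-1/2}$. Any minimizer may be used.

### 2.1. Notation and assumptions

Except in Corollary 3, $X$ has i.i.d. $N(0,1)$ entries. The rows of $W$ are i.i.d. $N(0,\Omega)$ and independent of $X$. The covariance $\Omega\succeq0$ is unknown and may be zero. We fix $\nu\in(0,1/3)$ and consider sequences of problems satisfying the following conditions.

**(A1)** *Scaling:* $K$ is fixed, $p/s\to\infty$ and $p/n\to\infty$.

**(A2)** *No redundant responses:* $B^{*T}B^*+\Omega\succ0$.

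If (A2) fails, some responses are exact linear combinations of the others. Discarding them changes neither $S$ nor $\rho(B^*)$.

The first of our three questions is answered by the classical theory of radial isotropic position and scatter estimation [Tyler (1987); Barthe (1998); Forster (2002)]. The following lemma is a reformulation of Theorem 3 of Ollila and Tyler (2014). Appendix A gives a short proof.

**Lemma 1.** *For every $B\ne0$, we have $\inf_A\psi(BA)=\rho(B)$, where the infimum is over invertible $K\times K$ matrices.*

Call an invertible matrix $A$ *admissible* if $\lambda^2\psi(B^*A)\le1-\nu$. The signal strength and the effective noise level in the coordinates given by $A$ are
$$
b_{\min}(A):=\min_{i\in S}\|A^T\beta_i^*\|_2,\qquad
\sigma_t^2(A):=\frac2\nu\|A^T\Omega A\|_2+2\Big(1-\frac\nu4\Big)^t\|B^*A\|_2^2 .
$$

**Theorem 1.** *Assume (A1), (A2) and*
$$
n\lambda^2\ge2(1+\nu)\log(p/n),\qquad \lambda^2\rho(B^*)<1-\nu. \tag{5}
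$$
*Then admissible matrices exist. Moreover, there is a sequence $\varepsilon_n\to0$ such that w.h.p. the following hold simultaneously for all admissible $A$ and all $t\geq0$.*

*(a) The whitened group Lasso satisfies*
$$
\|(\widehat B_t-B^*)A\|_2\le2\sigma_t(A),\qquad
\|(\widehat B_t-B^*)A\|_{\infty,2}\le(\lambda+\varepsilon_n)\sigma_t(A).
$$

*(b) If $\Omega=0$ and $\lambda\sigma_t(A)\le b_{\min}(A)$, then $B^*$ is the unique minimizer of $\|B\Gamma_t^{-1/2}\|_{1,2}$ subject to $XB=Y$.*

The procedure does not use $A$, so part (a) is an oracle inequality. Its bounds reach the noise level after a number of fits that is logarithmic in the signal-to-noise ratio.

For the converse, a *symmetric convex penalty* is a convex function $\mathcal R:\mathbb R^{p\times K}\to\mathbb R\cup\{+\infty\}$ that is invariant under permutations of the rows. This class contains all block norms, sorted norms and the nuclear norm. It also contains sign and box constraints common to all rows, and sums of any of these.

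**Theorem 2.** *Suppose that $K$ is fixed, $p/s\to\infty$ and $\theta^*(n,p;B^*)\le1-\nu$. Then w.h.p. the following holds for every $B$ with row support $S$ and $\rho(B)\ge\rho(B^*)$. There is a matrix $B'$ such that:*

*(a) $XB'=XB$, and $\mathcal R(B')\le\mathcal R(B)$ for every symmetric convex penalty $\mathcal R$;*

*(b) at least $\nu\rho(B^*)/2$ of the rows of $B'$ indexed by $S$ are zero.*

The same $B'$ works for all penalties, so $\mathcal R$ may depend on $X$, $Y$ and $B^*$. Together, the theorems give a sharp threshold.

**Corollary 1.** *Assume (A1), (A2) and $\Omega=0$.*

*(a) Suppose $\theta^*>1+3\nu$, and set $\lambda^2=2(1+\nu)\log(p/n)/n$. Then w.h.p. $\widehat B_t\to B^*$ geometrically, and for all large $t$ the learned penalty $\|B\Gamma_t^{-1/2}\|_{1,2}$ has $B^*$ as its unique minimizer on $\{B:XB=Y\}$.*

*(b) Suppose $\theta^*\le1-\nu$. Then w.h.p. no symmetric convex penalty has $B^*$ as its unique minimizer on that set.*

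*Proof.* In case (a), $n\ge s$ eventually, so $\lambda^2\rho(B^*)<(1+\nu)/(1+3\nu)\le1-\nu$ and Theorem 1 applies. Part (b) is Theorem 2 with $B=B^*$. ∎

Theorem 2 also applies to noisy data. If $\rho(B^*)=s/K$, it covers every matrix with row support $S$. In that case, below the threshold, no program $\min_B\{\mathcal L(XB)+\mathcal R(B)\}$ has a unique solution with the correct row support, whatever the loss $\mathcal L$.

### 2.2. Support union recovery from noisy observations

To pass from estimation to selection, we use a sample-splitting step of the kind studied by Ndaoud and Tsybakov (2020). Given $m=\lceil\nu n\rceil$ further observations $(X',Y')$ from model (1), set
$$
\widetilde B=\widehat B_t+\frac1mX'^T(Y'-X'\widehat B_t),\qquad
\widehat S=\Big\{i:\|\Gamma_t^{-1/2}\widetilde\beta_i\|_2>C_0\sqrt{\frac{\log p}{n}}\Big\},
$$
where $C_0$ is a sufficiently large constant depending only on $K$ and $\nu$.

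**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $t=t_n$ and some admissible $A$ satisfy $b_{\min}(A)>2C_0\,\sigma_t(A)\sqrt{(\log p)/n}$. Then $\widehat S=S$ w.h.p.*

For $A=I$, $\Omega=\sigma^2I$ and large $t$, the required signal strength is of order $\sigma\sqrt{(\log p)/n}$. This order is necessary for any method, already when $K=1$ [Wainwright (2009)].

OWJ use the stricter criterion that the fitted matrix itself has row support $S$. The oracle property holds for this criterion too, and for designs that are uncorrelated only on the active variables.

**Corollary 3.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, with $\Sigma_{SS}=I$ and $\max_{j\in S^c}\|\Sigma_{Sj}\|_1\le1-\gamma$ for some $\gamma\in(0,1]$. Put $v=\max_{j\in S^c}(\Sigma_{jj}-\|\Sigma_{Sj}\|_2^2)$. Suppose that $K$ is fixed, (A2) holds, $p-s\to\infty$, $s/n\to0$ and*
$$
n\lambda^2\ge2(1+\nu)\frac{v}{\gamma^2}\log(p-s).
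$$
*Suppose also that $T\le(p-s)^{o(1)}$ and that some admissible $A$ satisfies $(\lambda+\sqrt{s/n})\,\sigma_T(A)=o(b_{\min}(A))$. Then w.h.p. $\widehat B_T$ is unique and has row support $S$.*

For these designs, this is the sample size condition of Theorem 1 of OWJ, with $\psi(B^*)$ replaced by $\psi(B^*A)$. By Lemma 1, the latter can be taken arbitrarily close to $\rho(B^*)$ when the noise is small enough. Both corollaries are proved in Appendix C.

### 2.3. Some consequences of Theorems 1 and 2

**Example 1 (Identical regressions and disjoint supports).** If the columns of $B^*$ coincide, then $\rho=\psi=s$. If they have disjoint supports of sizes $s_k$, then $\rho=\psi=\max_ks_k$. OWJ found that the group Lasso does not improve on separate Lassos in these two cases. By Corollary 1, no symmetric convex penalty can reduce these values.

**Example 2 (Nearly identical regressions).** Let $K=2$ and $\Omega=\sigma^2I$. Let half of the nonzero rows equal a unit vector $u$ and half equal a unit vector $u'$, at angle $\alpha\in(0,\pi/2]$. OWJ computed $\psi=\frac s2(1+\cos\alpha)$ for this family, so the gain from grouping disappears as $\alpha\to0$. In contrast, $\rho=s/2$ for every $\alpha>0$.

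Taking $A^T=[u\ \ u']^{-1}$ gives $\psi(B^*A)=s/2$, $b_{\min}(A)=1$ and $\|A^T\Omega A\|_2=\sigma^2/(1-\cos\alpha)$. By Corollary 2, $(1+O(\nu))\,s\log(p/s)$ observations suffice as soon as $\alpha\ge C\sigma\sqrt{(\log p)/n}$. The full factor of two is thus available even at vanishing angles.

**Example 3 (Whitening once is not enough).** Let $\Omega=0$. Let $K$ rows be the coordinate vectors $e_1,\dots,e_K$, and let the other nonzero rows be $\eta(e_1+\eta\xi_i)$ with generic $\xi_i$. Then $\rho=s/K$. As $\eta\to0$, the response covariance $B^{*T}B^*$ tends to $I$, and $\psi(B^*(B^{*T}B^*)^{-1/2})\to s-K+1$. Whitening by the response covariance therefore misses almost the entire factor $K$.

## 3. Proof of Theorem 1

In this section, $\delta:=\nu/10$. The constants $C,C_1,C_2$, and the meaning of "small $\varepsilon$", depend only on $K$ and $\nu$.

We treat the noise as $K$ unobserved covariates. Write $W=X_{S_0}\Omega^{1/2}$, where $S_0$ is a set of $K$ new indices and $X_{S_0}$ is standard Gaussian and independent of $X$. Let $\beta_i^*$, $i\in S_0$, be the rows of $\Omega^{1/2}$. With $J=S\cup S_0$, we have $Y=X_JB_J^*$. A bar denotes division by $\sqrt n$, as in $\bar X=X/\sqrt n$.

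### 3.1. High-level proof outline

For an orthogonal design, step (3) would soft-threshold the rows of $B^*\Gamma_t^{-1/2}$. The residual covariance would then be $F(\Gamma_t)$, where
$$
F(\Gamma):=\sum_{i\in J}w_i(\Gamma)\beta_i^*\beta_i^{*T},\qquad
w_i(\Gamma):=\begin{cases}\min\Big\{1,\dfrac{\lambda^2}{\beta_i^{*T}\Gamma^{-1}\beta_i^*}\Big\},&i\in S,\\[2mm]1,&i\in S_0.\end{cases}
$$
Once all active rows exceed the threshold, $F$ is the regularized Tyler map of the unknown rows $\beta_i^*$, with the noise covariance as the regularizer. This is why the iteration finds good coordinates.

For a Gaussian design, the approximation by $F$ is valid as long as
$$
F(\Gamma)\preceq(1+\delta)\Gamma, \tag{6}
$$
because the inactive variables then have little effect. We prove this in Section 3.2. The main difficulty is that the number of iterations is unbounded, so that small errors could accumulate and destroy (6). Section 3.3 shows that they do not.

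Randomness enters only through the event $\mathcal E(\varepsilon)$ on which the following three conditions hold.

**(E1)** $\|\bar X_J^T\bar X_J-I\|_2\le\varepsilon$.

**(E2)** $\sum_{j\in S^c}\big(|\langle\bar X_j,u\rangle|-\lambda/(1+\delta)^3\big)_+^2\le\varepsilon^2$ for all $u$ in the column span of $X_J$ with $\|u\|_2\le1$.

**(E3)** $\|x\|_2\le2\|\bar Xx\|_2+4\lambda\|x_{S^c}\|_1$ for all $x\in\mathbb R^p$.

**Lemma 2.** *Under (A1) and (5), $\mathcal E(\varepsilon_n)$ holds w.h.p. for some sequence $\varepsilon_n\to0$.*

The proof is in Appendix B. The rest of this section is deterministic and holds for every $\lambda>0$.

### 3.2. Analysis of one step: Comparison with soft thresholding

Comparisons between a penalized estimator and a thresholding rule appear in Bellec and Kuchibhotla (2019). Tuning below the level $\sqrt{2\log p/n}$ is studied by Bellec, Lecué and Tsybakov (2018). We need a comparison that is uniform in $\Gamma$.

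Given $\Gamma\succ0$, let $z_i=\Gamma^{-1/2}\beta_i^*$ and $r_i=w_i(\Gamma)^{1/2}z_i$. Let $R$ be the matrix with rows $r_i$, $i\in J$, so that $R^TR=\Gamma^{-1/2}F(\Gamma)\Gamma^{-1/2}$. Let $R^0\in\mathbb R^{p\times K}$ agree with $R$ on $S$ and vanish on $S^c$.

**Lemma 3.** *Suppose that $\mathcal E(\varepsilon)$ holds with $\varepsilon$ small, and that $\Gamma\succ0$ satisfies (6).*

*(a) Every solution $\widehat B$ of (3) with $\Gamma_t=\Gamma$ satisfies*
$$
\|(\widehat B-B^*)\Gamma^{-1/2}+R^0\|_F\le C\varepsilon,\qquad
-C\varepsilon\Gamma\preceq\tfrac1n(Y-X\widehat B)^T(Y-X\widehat B)-F(\Gamma)\preceq C\varepsilon\Gamma .
$$

*(b) If $\|z_i\|_2\ge\lambda$ for all $i\in S$, then $B^*$ is the unique minimizer of $\|B\Gamma^{-1/2}\|_{1,2}$ subject to $XB=XB^*$.*

*Proof.* Put $\Theta=B^*\Gamma^{-1/2}-R^0$ and $\Delta=\widehat B\Gamma^{-1/2}-\Theta$. Then $\bar Y\Gamma^{-1/2}-\bar X\Theta=\bar X_JR$. For $i\in S$, the vector $r_i/\lambda$ is a subgradient of the Euclidean norm at $z_i-r_i$. Comparing the objective at $\Theta+\Delta$ and at $\Theta$ therefore gives
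$$
\tfrac12\|\bar X\Delta\|_F^2+\lambda\|\Delta_{S^c}\|_{1,2}\le\langle\bar X_JR,\bar X\Delta\rangle-\langle R_S,\Delta_S\rangle. \tag{7}
$$
With $h_j=(\bar X_JR)^T\bar X_j$, the right side equals
$$
\langle\bar X_S^T\bar X_JR-R_S,\Delta_S\rangle+\sum_{j\in S^c}\langle h_j,\Delta_j\rangle .
$$
By (E1) and (6), the first term is at most $\varepsilon\sqrt{2K}\|\Delta\|_F$, and $\|\bar X_JR\|_2\le1+\delta$.

Fix a set $\mathcal N$ of at most $C$ unit vectors such that $\|h\|_2\le(1+\delta)\max_{x\in\mathcal N}|\langle h,x\rangle|$ for all $h\in\mathbb R^K$. Applying (E2) to the vectors $\bar X_JRx/(1+\delta)$, $x\in\mathcal N$, yields
$$
\sum_{j\in S^c}\Big(\|h_j\|_2-\frac\lambda{1+\delta}\Big)_+^2\le(1+\delta)^4|\mathcal N|\,\varepsilon^2 .
$$
By the Cauchy–Schwarz inequality, (7) now implies
$$
\tfrac12\|\bar X\Delta\|_F^2+\frac{\delta}{1+\delta}\lambda\|\Delta_{S^c}\|_{1,2}\le C\varepsilon\|\Delta\|_F. \tag{8}
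$$
Applying (E3) to each column and using Minkowski's inequality gives $\|\Delta\|_F\le2\|\bar X\Delta\|_F+4\lambda\|\Delta_{S^c}\|_{1,2}$. By (8), the last term is at most $\|\Delta\|_F/2$ for small $\varepsilon$. Using (8) again, we obtain
$$
\|\Delta\|_F\le4\|\bar X\Delta\|_F\le C\varepsilon. \tag{9}
$$
This is the first claim in (a). The second follows from (E1) and (9), because $(\bar Y-\bar X\widehat B)\Gamma^{-1/2}=\bar X_JR-\bar X\Delta$.

For (b), let $B$ be feasible with objective no larger than that of $B^*$, and put $\Delta=(B-B^*)\Gamma^{-1/2}$. Now $r_i/\lambda$ is a subgradient of the norm at $z_i$, so $\langle R_S,\Delta_S\rangle+\lambda\|\Delta_{S^c}\|_{1,2}\le0$. Since $\bar X\Delta=0$, inequality (7) holds, and (9) gives $\Delta=0$. ∎

### 3.3. Analysis of the recursion: Errors do not accumulate

**Lemma 4.** *Let $\varepsilon$ be small. Suppose that $\Gamma_0,\dots,\Gamma_T\succ0$ satisfy $F(\Gamma_0)\preceq(1+\varepsilon)\Gamma_0$ and*
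$$
-\varepsilon\Gamma_t\preceq\Gamma_{t+1}-\tfrac12\{\Gamma_t+F(\Gamma_t)\}\preceq\varepsilon\Gamma_t\qquad(t<T).
$$
*Then $\Gamma_t$ satisfies (6) for every $t\le T$.*

The permitted size of $\varepsilon$ does not depend on $T$, $s$, $\lambda$ or the vectors $\beta_i^*$. Monotonicity of the extreme eigenvalues along the exact iteration goes back to Tyler (1987). Used alone, it loses $O(\varepsilon)$ at every step. We therefore track the whole spectrum.

Discard any $\beta_i^*$, $i\in S_0$, that are zero. Define
$$
U_0=\Gamma_0^{-1/2},\qquad \widehat H_t=U_t^T\Gamma_{t+1}U_t,\qquad U_{t+1}=U_t\widehat H_t^{-1/2},
$$
so that $U_t^T\Gamma_tU_t=I$. Let $z_{i,t}=U_t^T\beta_i^*$. Let $r_{i,t}$ be its projection onto the centered ball of radius $\lambda_i$, where $\lambda_i=\lambda$ on $S$ and $\lambda_i=\infty$ on $S_0$. Set
$$
M_t=\sum_ir_{i,t}r_{i,t}^T=U_t^TF(\Gamma_t)U_t,\qquad H_t=\tfrac12(I+M_t).
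$$
Then $z_{i,t+1}=\widehat H_t^{-1/2}z_{i,t}$ and $\|\widehat H_t-H_t\|_2\le\varepsilon$. We must show that $M_t\preceq(1+\delta)I$.

Put $g=\delta/(5K)$. For $c\in[1,2]$, let $\phi_t(c)=\operatorname{tr}(M_t-cI)_+$. Let $P_t$ be the spectral projector of $M_t$ for the eigenvalues above $c$, and let $P_t^\perp=I-P_t$. We call $M_t$ *$(c,k)$-separated* if $M_t\preceq2I$, exactly $k$ of its eigenvalues are at least $c+g$, and the others are at most $c-g$.

#### 3.3.1. A one-step inequality

We claim that if $M_t\preceq2I$, then
$$
\phi_{t+1}(c)\le\phi_t(c)+C_1\varepsilon. \tag{10}
$$
If $M_t$ and $M_{t+1}$ are both $(c,k)$-separated, we claim the stronger bound
$$
\phi_{t+1}(c)\le\phi_t(c)-\tfrac g3e_t+C_1\varepsilon, \tag{11}
$$
where
$$
e_t:=d_t+\tfrac12\|P_{t+1}-P_t\|_F^2,\qquad d_t:=\sum_i\min\{\|P_tr_{i,t}\|_2^2,\|P_t^\perp r_{i,t}\|_2^2\}.
$$

We suppress the index $t$. Let $r_i^\circ$ be the projection of $H^{-1/2}z_i$ onto the ball of radius $\lambda_i$, and let $M^\circ=\sum_ir_i^\circ r_i^{\circ T}$. Since $\frac12I\preceq H\preceq\frac32I$, the vectors $\widehat H^{-1/2}z_i$ and $H^{-1/2}z_i$ differ by a relative error of at most $C\varepsilon$. Hence $\|r_{i,t+1}-r_i^\circ\|_2\le C\varepsilon\|r_i^\circ\|_2$. Also $\sum_i\|r_i^\circ\|_2^2\le2\operatorname{tr}M\le4K$, so $\|M_{t+1}-M^\circ\|_2\le C\varepsilon$.

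By the inequality $\min\{1,qx\}\le\max\{1,q\}\min\{1,x\}$, we can write
$$
r_i^\circ=\sqrt{a_i}\,H^{-1/2}r_i,\qquad a_i\le\max\Big\{1,\frac{\|r_i\|_2^2}{r_i^TH^{-1}r_i}\Big\}.
$$
Let $\bar c=(1+c)/2\ge1$ and
$$
D:=I-\bar cH^{-1}=(I+M)^{-1}(M-cI).
$$
The identity $\bar cM-cH=\frac12(M-cI)$ gives
$$
M^\circ-cI=\sum_i(a_i-\bar c)H^{-1/2}r_ir_i^TH^{-1/2}+D .
$$
The bound on $a_i$ gives
$$
(a_i-\bar c)_+\,r_i^TH^{-1}r_i\le(r_i^TDr_i)_+=r_i^TD_+r_i-\min\{r_i^TD_+r_i,\ r_i^TD_-r_i\}.
$$
Take the trace of $M^\circ-cI$ against $P_{t+1}$, and note that $\operatorname{tr}(MD_+)+\operatorname{tr}D_+=\phi_t(c)$. We obtain
$$
\phi_{t+1}(c)\le\phi_t(c)-\sum_i\min\{r_i^TD_+r_i,\ r_i^TD_-r_i\}-\operatorname{tr}(P_{t+1}^\perp D_+)+C_1\varepsilon .
$$
This proves (10). In the separated case, $D_+\succeq\frac g3P_t$ and $D_-\succeq\frac g3P_t^\perp$. The two projectors have equal rank, so $\operatorname{tr}(P_{t+1}^\perp P_t)=\frac12\|P_{t+1}-P_t\|_F^2$. This proves (11).

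#### 3.3.2. Intervals with a spectral gap

We next claim that if $M_t$ is $(c,k)$-separated for all $t_1\le t\le t_2$, then
$$
\phi_{t_2}(c)\le\phi_{t_1}(c)+C_2\varepsilon, \tag{12}
$$
however long the interval is. When $e_t$ is large, (11) suffices. When it is small, we use a second quantity that is exactly monotone.

Let $\kappa^2=g/16$, and define
$$
\mathcal C_t=\{i:\|P_t^\perp z_{i,t}\|_2\le\kappa\|P_tz_{i,t}\|_2\},\qquad m_t=\sum_{i\in\mathcal C_t}\|r_{i,t}\|_2^2 .
$$
Since $\phi_t(c)+kc=\sum_i\|P_tr_{i,t}\|_2^2$, we have
$$
|m_t-kc-\phi_t(c)|\le\sum_{i\in\mathcal C_t}\|P_t^\perp r_{i,t}\|_2^2+\sum_{i\notin\mathcal C_t}\|P_tr_{i,t}\|_2^2\le\frac{d_t}{\kappa^2}. \tag{13}
$$

Fix $i$ and let $y=H_t^{-1/2}z_{i,t}$. If $i\in\mathcal C_t$, then
$$
\|y\|_2^2\le\Big(\frac2{2+g}+2\kappa^2\Big)\|z_{i,t}\|_2^2\le\Big(1-\frac g5\Big)\|z_{i,t}\|_2^2 .
$$
For small $\varepsilon$, it follows that $\|r_{i,t+1}\|_2\le\|r_{i,t}\|_2$.

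If $i\notin\mathcal C_t$, the gap gives $\|P_t^\perp y\|_2\ge\kappa\sqrt{(3+g)/(3-g)}\,\|P_ty\|_2$. Hence
$$
\|P_t^\perp y\|_2-\kappa\|P_ty\|_2\ge c_0\|y\|_2
$$
for some $c_0>0$ depending only on $g$. Replacing $(y,P_t)$ by $(z_{i,t+1},P_{t+1})$ changes the left side by at most $C(\varepsilon+\sqrt{e_t})\|y\|_2$. So there is $\eta>0$, depending only on $K$ and $\nu$, such that for small $\varepsilon$ the condition $e_t\le\eta$ implies $\mathcal C_{t+1}\subseteq\mathcal C_t$. Combining the two cases,
$$
e_t\le\eta\quad\Longrightarrow\quad m_{t+1}\le m_t. \tag{14}
$$

Now consider a maximal run of consecutive steps $t\in[t_1,t_2)$ with $e_t\le\eta$. By (11), only steps with $e_t<3C_1\varepsilon/g$ can increase $\phi_t(c)$. If the run contains such steps, let $t'$ and $t''$ be the first and the last. By (13) and (14),
$$
\phi_{t''}(c)-\phi_{t'}(c)\le\frac{d_{t'}+d_{t''}}{\kappa^2}\le\frac{6C_1\varepsilon}{g\kappa^2}.
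$$
Step $t''$ adds at most $C_1\varepsilon$. The whole run therefore increases $\phi_t(c)$ by at most $C_2\varepsilon$, where $C_2=C_1+6C_1/(g\kappa^2)$.

Any two runs are separated by a step with $e_t>\eta$. For small $\varepsilon$, each such step decreases $\phi_t(c)$ by at least $g\eta/3-C_1\varepsilon\ge C_2\varepsilon$. Summing over the interval proves (12).

#### 3.3.3. A barrier that forces a gap

Let $c_k=1+g(4K+2-4k)$. We claim that for all $t\le T$,
$$
\phi_t(c_k)\le2gk^2,\qquad k=1,\dots,K. \tag{15}
$$
The case $k=1$ implies $M_t\preceq(1+\delta)I$, even if $g/2$ is added to the right side. So (15) proves the lemma.

For small $\varepsilon$, we have $\phi_0(c_k)=0$ for all $k$. Suppose that (15) first fails at time $t_*$, for the index $k$. By (10), all the inequalities (15) hold for $t\le t_*$ with an additional $g/2$ on the right. Let $L_{j,t}$ be the sum of the $j$ largest eigenvalues of $M_t$, with $L_{0,t}=0$. Then $\phi_t(c)=\max_{0\le j\le K}(L_{j,t}-jc)$. For $t\le t_*$ and every $j$,
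$$
L_{j,t}-jc_k\le2gj^2+j(c_j-c_k)+\frac g2=2gk^2-2g(k-j)^2+\frac g2. \tag{16}
$$

Let $t_0<t_*$ be the last time before $t_*$ with $\phi_{t_0}(c_k)\le2gk^2-g/2$. For $t_0<t\le t_*$, inequality (16) shows that the maximum defining $\phi_t(c_k)$ is attained at $j=k$ and exceeds every other term by at least $g$. Comparing with the neighboring values of $j$ shows that $M_t$ is $(c_k,k)$-separated. By (10) and (12),
$$
\phi_{t_*}(c_k)\le2gk^2-\frac g2+(C_1+C_2)\varepsilon<2gk^2
$$
for small $\varepsilon$. This contradiction proves (15), and with it Lemma 4. ∎

### 3.4. The oracle inequality

Admissible matrices exist by Lemma 1. Work on $\mathcal E(\varepsilon)$ with $\varepsilon$ small. By (E1),
$$
(1-\varepsilon)(B^{*T}B^*+\Omega)\preceq\Gamma_0\preceq2(B^{*T}B^*+\Omega).
$$
Hence $\Gamma_0\succ0$ and $F(\Gamma_0)\preceq(1+2\varepsilon)\Gamma_0$. By (4), every $\Gamma_t$ is positive definite.

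Suppose that $\Gamma_0,\dots,\Gamma_t$ satisfy (6). Lemma 3(a) then gives the hypotheses of Lemma 4 up to time $t+1$, with $C\varepsilon$ in place of $\varepsilon$. So $\Gamma_{t+1}$ satisfies (6). By induction, (6) and Lemma 3 apply at all times. Since $\|R^0\|_2^2\le1+\delta$ and $\|R^0\|_{\infty,2}\le\lambda$, we obtain
$$
\|(\widehat B_t-B^*)\Gamma_t^{-1/2}\|_2\le2,\qquad\|(\widehat B_t-B^*)\Gamma_t^{-1/2}\|_{\infty,2}\le\lambda+C\varepsilon. \tag{17}
$$

Let $A$ be admissible, and put $\xi_t=\|A^T\Gamma_tA\|_2$. Then
$$
\beta_i^{*T}\Gamma_t^{-1}\beta_i^*\ge\|A^T\beta_i^*\|_2^2/\xi_t. \tag{18}
$$
It follows that $\|A^TF(\Gamma_t)A\|_2\le\|A^T\Omega A\|_2+\lambda^2\psi(B^*A)\xi_t$. By (4) and Lemma 3(a),
$$
\xi_{t+1}\le\tfrac12\xi_t+\tfrac12\big\{\|A^T\Omega A\|_2+(1-\nu+C\varepsilon)\xi_t\big\}\le\Big(1-\frac\nu4\Big)\xi_t+\tfrac12\|A^T\Omega A\|_2 .
$$
Since $\xi_0\le2\|B^*A\|_2^2+2\|A^T\Omega A\|_2$, this recursion gives
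$$
\|\Gamma_t^{1/2}A\|_2^2=\xi_t\le\sigma_t^2(A). \tag{19}
$$
Part (a) follows from (17) and (19). Part (b) follows from (18), (19) and Lemma 3(b). Lemma 2 completes the proof of Theorem 1. ∎

## 4. Proof of Theorem 2

We construct $B'$ as an average of row permutations of $B$, by moving rows from the densest subspace to inactive covariates.

Write $\rho=\rho(B^*)$, $\ell=\log(p/s)$ and $\tau^2=2(1-\nu/4)\ell$. We first show that w.h.p.
$$
\|X_S\|_2^2\le(1-\nu/2)\rho\tau^2, \tag{20}
$$
and
$$
\max_{j\in U}\langle X_j,u\rangle\ge\tau\quad\text{for all unit }u\in\mathbb R^n\text{ and all }U\subseteq S^c\text{ with }|S^c\setminus U|\le s. \tag{21}
$$

We have $\|X_S\|_2\le\sqrt n+\sqrt s+x$ with probability at least $1-e^{-x^2/2}$ [Davidson and Szarek (2001)]. Take $x=\ell^{1/4}$ and use $s\le K\rho$ and $\rho\ge1$. This gives $\|X_S\|_2^2\le2(1-\nu+o(1))\rho\ell$ w.h.p., which implies (20).

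Statement (21) is a version of Gluskin's (1989) bound on the inradius of a Gaussian polytope. We derive it from the $\epsilon$-net theorem [Blumer et al. (1989)]. For half-spaces in $\mathbb R^n$, that theorem states the following. With probability at least $1-\alpha$, an i.i.d. sample of size at least
$$
Cq^{-1}\{(n+1)\log(2/q)+\log(2/\alpha)\}
$$
meets every half-space of probability at least $q$, where $C$ is universal.

Take $q=\mathbb P[N(0,1)\ge\tau]$, which exceeds $(s/p)^{1-\nu/8}$ for large $\ell$, and take $\alpha=(ep/s)^{-2s}$. Since $n\le2s\ell$, the term in braces is $O(s\ell^2)$, whereas $q(p-2s)\ge\frac12se^{\nu\ell/8}$. The theorem therefore applies to any fixed set of $p-2s$ columns. A union bound over the at most $(ep/s)^s$ ways of deleting $s$ columns from $S^c$ gives (21).

Assume (20) and (21), and let $B$ be as in the theorem. Choose a subspace $V$, of dimension $k\ge1$, such that $S_V=\{i\in S:\beta_i\in V\}$ has at least $\rho k$ elements. Let $\Pi$ be the set of nonnegative matrices $\pi$, indexed by $S_V\times S^c$, whose row and column sums are at most one. Define
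$$
\Delta(\pi)=\sum_{i\in S_V}\sum_{j\in S^c}\pi_{ij}(e_j-e_i)\beta_i^T,
$$
where $e_1,\dots,e_p$ is the standard basis of $\mathbb R^p$. The vertices of $\Pi$ are partial matchings, and for a partial matching, $B+\Delta(\pi)$ is a row permutation of $B$. Hence $\mathcal R(B+\Delta(\pi))\le\mathcal R(B)$ for all $\pi\in\Pi$ and all symmetric convex penalties.

Choose $\pi\in\Pi$ to maximize $\sum_{i,j}\pi_{ij}$ subject to $X\Delta(\pi)=0$, and set $B'=B+\Delta(\pi)$. Then (a) holds. Let $S'\subseteq S_V$ index the rows of $\pi$ with sum less than one, and let $U\subseteq S^c$ index the columns with sum less than one. The rows of $B'$ indexed by $S_V\setminus S'$ vanish, and $|S^c\setminus U|\le s$. It remains to bound $|S'|$, and we may assume that $S'$ is nonempty.

The convex hull of the matrices $(X_i-X_j)\beta_i^T$, for $(i,j)\in S'\times U$, does not contain zero. Otherwise we could add a small multiple of the corresponding weights to $\pi$, contradicting maximality. By separation, there is $\Lambda\in\mathbb R^{n\times K}$ such that
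$$
\langle X_i-X_j,\Lambda\beta_i\rangle>0\qquad\text{for all }i\in S',\ j\in U .
$$
In particular, $\Lambda\beta_i\ne0$. By (21), the unit vector $u_i=\Lambda\beta_i/\|\Lambda\beta_i\|_2$ satisfies $\langle X_i,u_i\rangle>\tau$.

All the $u_i$ lie in the subspace $\Lambda V$, which has dimension at most $k$. Let $P$ be the orthogonal projector onto it. By (20),
$$
|S'|\,\tau^2\le\sum_{i\in S'}\|PX_i\|_2^2\le k\|X_S\|_2^2\le(1-\nu/2)\rho k\,\tau^2 .
$$
Therefore $|S_V\setminus S'|\ge\nu\rho k/2$, which proves (b). ∎

## 5. Discussion

The sparsity-overlap function describes the group Lasso in one coordinate system. Its infimum over coordinate systems, the row density, describes the best that any symmetric convex penalty can do. A Mahalanobis norm on the rows attains this optimum, and the residual covariance supplies a suitable norm.

The results have several limits. They are first-order asymptotics for fixed $K$, and near the threshold the error terms vanish only logarithmically in $p/s$. Theorem 2 is a barrier for symmetric convex programs and makes no claim about other algorithms. With noise and $\rho(B^*)>s/K$, it excludes only correctly supported solutions whose row density is at least $\rho(B^*)$. Finally, the reduction to Tyler's map uses $\Sigma_{SS}=I$. We do not know whether Mahalanobis row norms remain optimal when the active covariates are correlated.

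## Appendix A: Proof of Lemma 1

Let $B$ have row support $S$ of size $s$, and write $\rho=\rho(B)$. Given $A$ and $V$, take the trace of the matrix defining $\psi(BA)$ against the projector onto $A^TV$. This gives $|\{i\in S:\beta_i\in V\}|\le\psi(BA)\dim V$, so $\psi(BA)\ge\rho$.

Conversely, fix $\mu>\rho$ and consider, for $Q\succ0$,
$$
f(Q)=\sum_{i\in S}\log(\beta_i^TQ\beta_i)-\mu\log\det Q+\operatorname{tr}Q .
$$
Take a minimizing sequence, with eigenvalues $q_1\ge\dots\ge q_K$ and with orthonormal eigenvectors converging to $v_1,\dots,v_K$. Let $k(i)$ be the least $k$ with $\langle\beta_i,v_k\rangle\ne0$. Along the sequence, $\log(\beta_i^TQ\beta_i)\ge\log q_{k(i)}-O(1)$.

At most $\rho(K-k+1)$ indices have $k(i)\ge k$. With $y_k=\log(q_1/q_k)$, summation by parts gives $\sum_iy_{k(i)}\le\rho\sum_ky_k$. Hence
$$
f(Q)\ge(\mu-\rho)\sum_ky_k+q_1-(K\mu-s)\log q_1-O(1).
$$
Since $K\mu>s$, the eigenvalues stay in a compact subset of $(0,\infty)$, and $f$ has a minimizer $Q$. With $A=Q^{1/2}$, stationarity reads
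$$
\sum_{i\in S}\frac{A\beta_i\beta_i^TA}{\|A\beta_i\|_2^2}=\mu I-Q .
$$
Thus $\psi(BA)<\mu$. ∎

## Appendix B: Proof of Lemma 2

Put $\tau=\sqrt n\,\lambda$ and $\tau'=\tau/(1+\delta)^3$. By (A1) and (5), $\tau\to\infty$ and $s/n\le K\rho(B^*)/n\le K/\tau^2\to0$. Standard singular value bounds [Davidson and Szarek (2001)] then give (E1) with $\varepsilon=O_P(\sqrt{s/n})$.

A standard normal variable $Z$ satisfies $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Since $(1+\delta)^6<1+\nu$, a standard Gaussian vector $\zeta\in\mathbb R^{p-s}$ satisfies
$$
\frac1n\mathbb E\|(|\zeta|-\tau')_+\|_2^2\le\exp\Big\{\frac{\tau^2}2\Big(\frac1{1+\nu}-\frac1{(1+\delta)^6}\Big)\Big\}\to0. \tag{22}
$$

For (E2), condition on $X_J$. The supremum over $u$ of the square root of the sum in (E2) is distributed as
$$
\frac1{\sqrt n}\sup_{\|u\|_2=1,\ \|w\|_2\le1}\big\{\langle w,Gu\rangle-\tau'\|w\|_1\big\},
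$$
where $G$ is a $(p-s)\times(s+K)$ standard Gaussian matrix. On this index set,
$$
\|wu^T-w'u'^T\|_F^2\le\|w-w'\|_2^2+\|u-u'\|_2^2 .
$$
The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger mean-square increments has the larger expected supremum [Adler and Taylor (2007), Theorem 2.2.3]. We may therefore replace $\langle w,Gu\rangle$ by $\langle w,\zeta\rangle+\langle u,\zeta'\rangle$, with $\zeta'$ an independent standard Gaussian vector. The expectation of the normalized supremum is then at most
$$
\frac{\sqrt{s+K}+\mathbb E\|(|\zeta|-\tau')_+\|_2}{\sqrt n},
$$
which tends to zero by (22). Markov's inequality gives (E2) w.h.p. for some $\varepsilon_n\to0$.

For (E3), it suffices to show that $\|\bar Xx\|_2\ge1/2$ on the set $\mathcal K=\{x:\|x\|_2=1,\ 4\lambda\|x_{S^c}\|_1\le1\}$. By (22), its Gaussian width satisfies
$$
w(\mathcal K)\le\sqrt s+\frac{\tau}{4\lambda}+\mathbb E\|(|\zeta|-\tau)_+\|_2=\Big(\frac14+o(1)\Big)\sqrt n .
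$$
Gordon's (1988) theorem gives $\inf_{x\in\mathcal K}\|Xx\|_2\ge\sqrt{n-1}-w(\mathcal K)-a$ with probability at least $1-e^{-a^2/2}$. Taking $a=\sqrt n/8$ proves (E3). ∎

## Appendix C: Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Condition on the first sample, and work on the event of Section 3.4. The rows of $(Y'-X'\widehat B_t)\Gamma_t^{-1/2}$ are i.i.d. centered Gaussian. Their covariance is at most $6I$, by (17) and the bound $\Omega\preceq F(\Gamma_t)\preceq2\Gamma_t$.

Each entry of $(\widetilde B-B^*)\Gamma_t^{-1/2}$ is therefore an average of $m$ i.i.d. centered products of Gaussian variables with bounded variances. By Bernstein's inequality, it exceeds $x$ in absolute value with probability at most $2\exp(-cm\min\{x,x^2\})$, for a universal $c>0$. Condition (5) implies $n\ge2\log(p/n)$, so $\log p\le2n$. A union bound over the $pK$ entries gives, for large enough $C_0$,
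$$
\|(\widetilde B-B^*)\Gamma_t^{-1/2}\|_{\infty,2}\le C_0\sqrt{(\log p)/n}\qquad\text{w.h.p.}
$$
By (18) and (19), $\|\Gamma_t^{-1/2}\beta_i^*\|_2\ge b_{\min}(A)/\sigma_t(A)$ for $i\in S$. This is more than twice the threshold, so $\widehat S=S$. ∎

*Proof of Corollary 3.* We apply the primal–dual witness argument of OWJ at each step. Run the iteration using only the columns $X_S$. In this restricted model, (E2) is vacuous, (E3) follows from (E1), and (E1) holds with $\varepsilon=O_P(\sqrt{s/n})$. Sections 3.2–3.4 therefore apply.

By (17), (19) and the signal strength assumption, w.h.p. no row of the restricted iterate $\widehat B_T$ vanishes. By Lemma 3(a), the whitened residuals $E_t=(\bar Y-\bar X_S\widehat B_t)\Gamma_t^{-1/2}$ satisfy $\|E_t\|_2^2\le1+2\delta$ for all $t$, w.h.p. The optimality conditions give $\|E_t^T\bar X_i\|_2\le\lambda$ for $i\in S$.

For $j\in S^c$, write $X_j=X_S\Sigma_{Sj}+\widetilde X_j$. Here $\widetilde X_j$ is independent of $(X_S,W)$ and has i.i.d. centered Gaussian entries of variance at most $v$. Then
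$$
\|E_t^T\bar X_j\|_2\le(1-\gamma)\lambda+\frac{\|E_t^T\widetilde X_j\|_2}{\sqrt n}.
$$
Each $E_t$ is a function of $(X_S,W)$. Conditionally on these, and on the event above, the last term reaches $\gamma\lambda$ with probability at most
$$
\mathbb P\Big[\chi_K^2\ge2\,\frac{1+\nu}{1+2\delta}\log(p-s)\Big]\le(p-s)^{-1-\nu/2}
$$
for large $p-s$. A union bound gives $\|E_t^T\bar X_j\|_2<\lambda$ for all $j\in S^c$ and $t\le T$, w.h.p.

These strict inequalities, together with the full column rank of $X_S$, show that each restricted solution, extended by zero, is the unique solution of (3) for the same $\Gamma_t$. By induction, the restricted and unrestricted iterations agree up to time $T$. ∎
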